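# A Sharp Tail Condition for the Stability of Arbitrarily Deep Transformers with Capped or Sinkhorn Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability guarantees for transformers on unbounded tokens weaken with every layer. For softmax attention they cannot be uniform in depth, even on Gaussian inputs. We study softmax attention in which the total attention received by a token is capped at an arbitrary finite level; the smallest cap gives Sinkhorn attention. Under residual scaling, we determine exactly which tails allow a depth-uniform theory. On the class of laws whose $L^q$ norms are at most $M_q$, each of three properties is equivalent to $\sum_q M_q^{-2}=\infty$: stability uniformly in depth, validity of the mean-field limit uniformly in depth, and well-posedness at infinite depth. Sub-Gaussian data just satisfy this condition. For them we find the optimal Hölder and sample complexity exponents, up to constants in their logarithms, with bounds free of the dimension. When the condition fails, as for tails $\exp(-\|x\|^{1.99})$, a single attention head can turn an iid context into a macroscopically random output.

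## 1 Introduction

The mean-field theory of transformers replaces a long context by the probability distribution of its tokens. This is justified when the network is stable, so that a measure and a large sample from it produce nearly the same output. Stability is well understood for bounded tokens. Unbounded tokens are harder, because a rare token of large norm can dominate the attention scores.

Cole, Nelsen, and Furuya (2026) showed that a softmax transformer of fixed depth preserves sub-Gaussianity and is Hölder continuous on sub-Gaussian measures. They deduced a sampling error of order $N^{-\gamma/d}$, up to logarithms, where their exponent $\gamma$ shrinks with each layer. They asked whether the dependence on the dimension $d$ can be removed and whether dependent tokens can be treated. Their work also raises a more basic question. Is sub-Gaussianity merely convenient, or is it the true boundary of a stability theory for deep networks?

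For plain softmax attention, sub-Gaussian tails are not enough: the variance of a Gaussian input can blow up in the deep limit (Castin et al., 2025). This is possible because a token may receive unlimited attention. We therefore cap the attention received by each token at $\kappa$ times the average, for any fixed $\kappa\in[1,\infty)$. The resulting mechanism is exactly softmax whenever softmax respects the cap. For $\kappa=1$ it is the Sinkhorn attention of Sander et al. (2022). For every such $\kappa$ we find the boundary, and on the scale of tails $\exp(-\|x\|^\zeta)$ it lies exactly at $\zeta=2$.

### 1.1 Main Contributions

**(C1) Regularity of a layer.** Capped attention preserves every moment bound up to a constant. It is Hölder continuous with exponent $1-4/q$ under a $q$-th moment bound, whatever the weights; see Section 3.1.

**(C2) A sharp tail condition.** The condition $\sum_qM_q^{-2}=\infty$ is necessary and sufficient for stability in depth, for the mean-field limit, and for well-posedness at infinite depth; see Section 3.2.

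**(C3) Optimal exponents on sub-Gaussian data.** For tokens of scale $\sigma$ and score matrices of norm $a$, the best depth-uniform Hölder and sampling exponents are $\exp(-\Theta(a\sigma^2))$. The upper bounds are dimension-free and allow dependent tokens; see Section 3.3.

**(C4) Failure of the mean-field limit.** Every class violating the condition contains a law that the mean-field network leaves fixed, while its iid samples produce outputs with no deterministic limit; see Section 3.4.

### 1.2 Related Work

**Mean-field dynamics.** Sander et al. (2022) and Geshkovski et al. (2023) model depth as time. Castin et al. (2025) prove well-posedness of the softmax and Sinkhorn dynamics for compactly supported data and compute Gaussian solutions. Chen et al. (2026) prove propagation of chaos under compact support. Closest to our positive results is the work of Ganguly and Sengupta (2026). They treat the distance kernel $e^{-\|x-y\|^2/2h^2}$ for all laws with a first moment, using a logarithmic modulus of continuity. We allow arbitrary bilinear scores, for which a tail condition is necessary.

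**Regularity and sample complexity.** Lipschitz estimates for bounded tokens appear in Castin et al. (2024) for softmax and in Pethick (2026) for Sinkhorn attention. Besides Cole et al. (2026), sampling errors for unbounded tokens at fixed depth are studied by Bohbot et al. (2025) and Yang (2026).

**Entropic transport.** Inequality constraints on marginals are standard (Benamou et al., 2015), and Martins and Kreutzer (2017) used upper bounds on attention. Stability of entropic transport is studied by Eckstein and Nutz (2022) and Divol et al. (2025). We use the familiar comparison of two optimality conditions from this literature. Our sampling lemma follows Rigollet and Stromme (2022) in evaluating population potentials on the sample.

**Ideas from fluid mechanics.** Optimizing an $L^q$ estimate to reach Osgood's criterion is the method of Yudovich (1995). Exponential loss of Hölder regularity was exhibited for the Euler equations by Bahouri and Chemin (1994). Our counterexample realizes within attention the error cascade across scales proposed by Lorenz (1969).

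### 1.3 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_q$ for $L^q$ norms, and $\mathsf W_p$ for Wasserstein distances. Also $[N]=\{1,\dots,N\}$ and $\log_+=\max(0,\log)$. Unnumbered constants $C,c>0$ may change between lines.

## 2 Background

Throughout, $\kappa\in[1,\infty)$ and $a,b>0$ are fixed.

### 2.1 Capped Attention

A context is a random vector $X\in L^2(\Omega;\mathbb R^d)$ on a probability space $(\Omega,\mathbb P)$ of labels. A sequence of $N$ tokens corresponds to the uniform measure on $[N]$. Let $\mathcal K$ be the set of kernels $p\ge0$ on $\Omega^2$ with
$$\int p(\omega,\omega')\,\mathbb P(d\omega')=1,\qquad r(\omega'):=\int p(\omega,\omega')\,\mathbb P(d\omega)\le\kappa .$$
We call $r(\omega')$ the *load* of the key $\omega'$. Given $A\in\mathbb R^{d\times d}$, put $S_X(\omega,\omega')=\langle X(\omega),AX(\omega')\rangle$. Let $p_X$ maximize
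$$J_X(p)=\iint (S_X\,p-p\log p)\,d\mathbb P\,d\mathbb P$$
over $\mathcal K$, and define
$$\mathcal A_A(X)(\omega)=\int p_X(\omega,\omega')X(\omega')\,\mathbb P(d\omega').$$

By Lemma B.1, the maximizer exists and is unique. Moreover, $\mathcal A_A(X)=\operatorname{Att}_A(\mu,X)$ for a map that depends only on the law $\mu$ of $X$ and is defined $\mu$-almost everywhere. Without the load constraint, the maximizer is the softmax kernel.

### 2.2 Mean-Field Transformers of Arbitrary Depth

A layer is an in-context map
$$\Gamma(\mu,x)=x+\sum_{h=1}^HV_h\operatorname{Att}_{A_h}(\mu,x)+\phi(x),$$
where $\phi$ is Lipschitz and $\phi(0)=0$. Its *size* is $\sum_h\|V_h\|+\operatorname{Lip}(\phi)$. This form includes attention layers and ReLU feedforward layers.

A transformer $\mathsf T$ is a composition of layers, each using the current law of the tokens. We write $\mathsf T\mu=\mathsf T(\mu,\cdot)_\#\mu$. Let $\mathcal T$ be the set of transformers whose score matrices have norm at most $a$ and whose layer sizes sum to at most $b$. The numbers of layers and heads are unrestricted, so $\mathcal T$ contains the usual $L$-layer networks with residual branches scaled by $1/L$.

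The infinite-depth model is
$$X_t=X_0+\int_0^tF_s(X_s)\,ds,\qquad F_t(X)=\sum_hV_h(t)\mathcal A_{A_h(t)}(X)+\phi_t(X), \tag{2.1}$$
for $X\in C([0,1];L^2)$. The weights are continuous in $t$ and satisfy $\|A_h(t)\|\le a$, $\phi_t(0)=0$, and $\sum_h\|V_h(t)\|+\operatorname{Lip}(\phi_t)\le b$. For $\kappa=1$, this is the characteristic form of the Sinkformer equation.

### 2.3 Moment Classes and Samples

For a positive nondecreasing sequence $M=(M_q)_{q\ge2}$, let
$$\mathcal C_M=\Big\{\mu\in\mathcal P(\mathbb R^d):\ \int\|x\|^q\,d\mu\le M_q^q\ \text{ for all integers }q\ge2\Big\}.$$
Tails $\exp(-\|x\|^\zeta)$ correspond to $M_q\asymp q^{1/\zeta}$. We write $\mathrm{SG}_\sigma$ for the class with $M_q=\sigma\sqrt q$. It contains the class $\mathrm{SG}_{\alpha,\beta}$ of Cole et al. (2026) when $\sigma^2\ge\alpha\beta/2$.

A sample consists of tokens $x_1,\dots,x_N$, each with law $\mu$, whose empirical measure $\mu_N$ satisfies
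$$\mathbb E\Big|\int f\,d(\mu_N-\mu)\Big|^2\le\frac\tau N\int f^2\,d\mu\quad\text{for all }f\in L^2(\mu). \tag{2.2}$$
Independent tokens have $\tau=1$. A stationary sequence with maximal correlation $\rho_j$ at lag $j$ has $\tau=1+2\sum_j\rho_j$, which covers stable Gaussian autoregressions. The sampling error is
$$\mathcal E_N(\mathsf T,\mu)=\Big(\mathbb E\,\frac1N\sum_{i=1}^N\|\mathsf T(\mu_N,x_i)-\mathsf T(\mu,x_i)\|^2\Big)^{1/2}.$$

## 3 Main Results

### 3.1 Regularity of a Single Layer

**Proposition 3.1.** *Let $\|A\|\le a$.*

*(a) For $q\ge2$, $\|\mathcal A_A(X)\|_q\le\sqrt\kappa\,\|X\|_q$.*

*(b) If $q>4$ and $\|X\|_q,\|X'\|_q\le\Lambda$, then*
$$\|\mathcal A_A(X)-\mathcal A_A(X')\|_2\le14\sqrt\kappa\,(1+a\Lambda^2)\,\Lambda^{4/q}\,\|X-X'\|_2^{1-4/q}.$$

*Both bounds remain true when $X$ and $X'$ are random and all norms include the expectation.*

Consequently, a fixed transformer is $\mathsf W_2$-Hölder on every class $\mathcal C_M$, with every exponent below one. The threshold in the next result is therefore an effect of depth alone.

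### 3.2 A Sharp Tail Condition

**Theorem 3.2.** *Let $d\ge8$. The following are equivalent.*

*(i) $\sum_qM_q^{-2}=\infty$.*

*(ii) The operators $\mu\mapsto\mathsf T\mu$, for $\mathsf T\in\mathcal T$, are uniformly equicontinuous on $\mathcal C_M$ in $\mathsf W_2$.*

*(iii) For every $\mu\in\mathcal C_M$ and iid tokens, $\sup_{\mathsf T\in\mathcal T}\mathcal E_N(\mathsf T,\mu)\to0$ as $N\to\infty$.*

*(iv) For all weights as in Section 2.2 and every $X_0$ with law in $\mathcal C_M$, equation (2.1) has exactly one solution.*

*Moreover, (i) implies (ii)–(iv) in every dimension. The convergence in (iii) is then uniform over $d$, over $\mu\in\mathcal C_M$, and over samples satisfying (2.2) with fixed $\tau$. The $L$-layer Euler discretization of (2.1) converges to its solution.*

Condition (i) is Carleman's condition for the moments of $\|x\|^2$. It depends on neither the cap nor the weights. Under it, the limits of infinite depth and infinite context can be taken in either order or jointly. Since $\mathsf W_1\le\mathsf W_2\le(2M_4)^{2/3}\mathsf W_1^{1/3}$ on $\mathcal C_M$, statement (ii) may also be read in $\mathsf W_1$.

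**Remark 3.3.** Our stability bounds apply to an ordinary softmax transformer on any two inputs for which all loads stay at most $\kappa$. They fail without a cap. Take $d=1$, $A=a$, and $V=b/L$. A softmax layer sends $\mathcal N(0,s)$ to $\mathcal N(0,(1+abs/L)^2s)$. As $L\to\infty$, the output variance stays bounded if $2abs<1$ and diverges if $2abs>1$ (Castin et al., 2025).

### 3.3 Hölder Regularity and Sample Complexity on Sub-Gaussian Data

Sub-Gaussian data turn the series in (i) into the harmonic series. Its slow divergence determines the exponents.

**Theorem 3.4.** *There are $C,c>0$, depending only on $\kappa$ and $b$, with the following properties. Put $\chi=1+a\sigma^2$ and $\gamma=e^{-C\chi}$.*

*(a) In every dimension, for all $\mathsf T\in\mathcal T$, all $\mu,\nu\in\mathrm{SG}_\sigma$, and all samples satisfying (2.2),*
$$\mathsf W_2(\mathsf T\mu,\mathsf T\nu)\le C\sigma^{1-\gamma}\,\mathsf W_2(\mu,\nu)^\gamma,\qquad \mathcal E_N(\mathsf T,\mu)\le C\sigma(\tau/N)^\gamma .$$

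*(b) If $d\ge8$ and $a\sigma^2\ge C$, neither bound holds with an exponent larger than $e^{-c\chi}$, whatever the prefactor. For the second bound, this is so even for iid samples from one fixed law.*

By the triangle inequality, $\mathbb E\mathsf W_1(\mathsf T\mu_N,\mathsf T\mu)$ is at most $\mathcal E_N$ plus the empirical Wasserstein error of the exact outputs $\mathsf T(\mu,x_i)$. Dimension therefore enters only through the cost of representing the output law by $N$ points.

### 3.4 Failure of the Mean-Field Limit for Heavier Tails

**Theorem 3.5.** *Let $d\ge8$ and $\sum_qM_q^{-2}<\infty$. There exist matrices with $\|A\|\le a$ and $\|V\|\le b$, a law $\mu\in\mathcal C_M$, a constant $c>0$, and integers $N_k,L_k\to\infty$ with the following properties. Let $\mathsf T_L$ consist of $L$ copies of the layer $x+L^{-1}V\operatorname{Att}_A$.*

*(a) For every $L$, $\mathsf T_L(\mu,x)=x$ for $\mu$-almost every $x$.*

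*(b) Let $k$ be large, $N=N_k$, and $L\ge L_k$. For iid tokens, $\mathcal E_N(\mathsf T_L,\mu)\ge c$. For two independent iid samples,*
$$\Pr\big(\mathsf W_2(\mathsf T_L\mu_N,\mathsf T_L\mu_N')\ge c\big)\ge\tfrac12-o(1).$$

*(c) There are $\mu^k\in\mathcal C_M$ with $\mathsf W_2(\mu^k,\mu)\to0$ and $\mathsf W_2(\mathsf T_{L_k}\mu^k,\mu)\ge c$.*

*(d) Equation (2.1) with $F=V\mathcal A_A$ has two solutions with the same $X_0\sim\mu$ and different laws at time one.*

For $M_q=q^{1/\zeta}$ with $\zeta<2$, the proof gives $L_k=O((\log N_k)^{2/\zeta})$. The failure thus occurs at polylogarithmic depth.

The law $\mu$ consists of groups of tokens at radii $R_n=D^n$, each in unstable equilibrium with growth rate of order $aR_n^2$. When a group tips over, it gives a tiny push to the next heavier group. The times needed to amplify these pushes are summable when (i) fails. Sampling noise in the far tail then reaches a fixed fraction of the tokens in bounded time, and its sign decides their direction of motion.

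## 4 Conclusion

For capped and Sinkhorn attention, a single series decides whether a tail class supports a mean-field theory at arbitrary depth. Sub-Gaussian tails lie just on the stable side. Three questions remain. We do not know the smallest dimension in which the condition is necessary. Condition (2.2) allows stationary dependence, but does not cover tokens generated by the network itself from a growing context. Finally, the cap couples all queries, so a causal version would require a different construction.

**AI Use Statement.** This paper, including its proofs, was produced by an AI system.

## A Proofs

For kernels $p,p'$, write
$$\Delta(p,p')=\iint\frac{(p-p')^2}{p+p'}\,d\mathbb P\,d\mathbb P .$$

### A.1 Proof of Proposition 3.1

For $p\in\mathcal K$ and $G\ge0$,
$$\iint G(\omega)\,p=\int G,\qquad\iint G(\omega')\,p\le\kappa\int G. \tag{A.1}$$
Jensen's inequality then gives $\|\int pX\|_q\le\kappa^{1/q}\|X\|_q$, which proves (a).

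For (b), let $p,p'$ and $S,S'$ be the kernels and scores of $X,X'$. Put $\epsilon=\|X-X'\|_2\le2\Lambda$ and $\bar q=2q/(q-2)$. Adding (B.1) for the two contexts gives $\Delta(p,p')\le\iint(S-S')(p-p')$. By Cauchy–Schwarz,
$$\Delta(p,p')\le\iint(S-S')^2(p+p').$$
Now
$$|S-S'|\le a\|(X-X')(\omega)\|\,\|X(\omega')\|+a\|X'(\omega)\|\,\|(X-X')(\omega')\|.$$
Hölder's inequality, (A.1), and interpolation between $L^2$ and $L^q$ yield
$$\Delta(p,p')^{1/2}\le3\sqrt\kappa\,a\Lambda\|X-X'\|_{\bar q}\le6\sqrt\kappa\,a\Lambda^2(\epsilon/\Lambda)^{(q-4)/(q-2)}.$$

Split the difference of the outputs as $\int p(X-X')+\int(p-p')X'$. The first term has $L^2$ norm at most $\sqrt\kappa\,\epsilon\le2\sqrt\kappa\,\Lambda(\epsilon/\Lambda)^{1-4/q}$. The second is pointwise at most $UZ$ in norm, where
$$U^2=\int\frac{(p-p')^2}{p+p'}\,\mathbb P(d\omega')\le2,\qquad Z^2=\int\|X'(\omega')\|^2(p+p')\,\mathbb P(d\omega').$$
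We have $\|U\|_{\bar q}\le\sqrt2\,\|U\|_2^{1-2/q}$ and $\|Z\|_q\le\sqrt2\,\kappa^{1/q}\Lambda$. Since $\|U\|_2^2=\Delta(p,p')$,
$$\|UZ\|_2\le12\sqrt\kappa\,(1+a\Lambda^2)\,\Lambda(\epsilon/\Lambda)^{1-4/q}.$$
This proves (b). For random contexts, average (A.1) and (B.1) and repeat the argument. ∎

### A.2 Proof of Theorem 3.2

Theorem 3.5 shows that (ii), (iii), and (iv) all fail when (i) fails. Assume (i), with $d$ arbitrary.

**Step 1: an Osgood modulus.** By Proposition 3.1(a), the tokens at every layer have $L^q$ norm at most $\bar M_q=e^{\sqrt\kappa b}M_q$. Define
$$\Theta(\epsilon)=\epsilon+14\sqrt\kappa\,\inf_{q\ge5}\,(1+a\bar M_q^2)\,\bar M_q^{4/q}\,\epsilon^{1-4/q}.$$
This function is continuous, concave, and increasing. If $\bar M_q\le q$ and $\epsilon\ge e^{-q}$, then $(\bar M_q/\epsilon)^{4/q}\le e^8$. For such $q$,
$$\int_{e^{-q}}^{e^{1-q}}\frac{d\epsilon}{\Theta(\epsilon)}\ge\frac{c}{\sqrt\kappa\,(1+a\bar M_q^2)}.$$
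The indices with $\bar M_q>q$ contribute a finite amount to $\sum_q\bar M_q^{-2}$. Hence (i) gives $\int_0^1d\epsilon/\Theta(\epsilon)=\infty$.

Let $\Psi(\epsilon)=y(b)$, where $\dot y=\Theta(y)$ and $y(0)=\epsilon>0$. The divergence of the integral implies $\Psi(\epsilon)\to0$ as $\epsilon\to0$. Let $b_\ell$ denote the layer sizes. If
$$e_\ell\le\epsilon+\sum_{j<\ell}b_j\Theta(e_j)\quad\text{for all }\ell, \tag{A.2}$$
then induction gives $e_\ell\le y(\sum_{j<\ell}b_j)\le\Psi(\epsilon)$.

**Step 2: stability.** Realize an optimal coupling of $\mu$ and $\nu$ on one label space. Let $e_\ell$ be the $L^2$ distance after $\ell$ layers. Proposition 3.1 gives (A.2), so
$$\mathsf W_2(\mathsf T\mu,\mathsf T\nu)\le\Psi(\mathsf W_2(\mu,\nu)). \tag{A.3}$$

**Step 3: sampling.** Let $Y_\ell(x)$ be the mean-field position of the input token $x$ after $\ell$ layers. Let $\hat X_\ell$ be the actual positions of the $N$ tokens. We evaluate functions of $x$ on the sample and use the norms
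$$\|Z\|_{q,N}=\Big(\mathbb E\frac1N\sum_i\|Z_i\|^q\Big)^{1/q}.$$
Both $Y_\ell$ and $\hat X_\ell$ have norm at most $\bar M_q$. Write $\hat{\mathcal A}$ for a head on the label space $[N]$, and $\mathcal A$ for the same head on $(\mathbb R^d,\mu)$.

Let $\operatorname{tail}(R)$ be the supremum of $\|Y\mathbf 1_{\|Y\|>R}\|_2$ over laws in $\mathcal C_{\bar M}$. It is at most $\bar M_4^2/R$. Approximate $Y_\ell\mathbf 1_{\|Y_\ell\|\le R}$ by finitely valued functions $\bar Y$ with $\|\bar Y\|\le\min(R,\|Y_\ell\|)$. Apply Proposition 3.1 to the pair $Y_\ell,\bar Y$ on both label spaces, and Lemma B.3 to $\bar Y$. This gives
$$\|\hat{\mathcal A}(Y_\ell)-\mathcal A(Y_\ell)\|_{2,N}\le\vartheta_N:=\inf_{R>0}\Big[2\Theta(\operatorname{tail}(R))+11Re^{3aR^2}(\tau/N)^{1/4}\Big].$$
Thus $e_\ell=\|\hat X_\ell-Y_\ell\|_{2,N}$ satisfies $e_0=0$ and $e_{\ell+1}\le e_\ell+b_\ell(\Theta(e_\ell)+\vartheta_N)$. By (A.2),
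$$\mathcal E_N(\mathsf T,\mu)\le\Psi(b\vartheta_N). \tag{A.4}$$
Since $\vartheta_N\to0$, this proves (iii) with the stated uniformity.

**Step 4: infinite depth.** We first bound the moments of an arbitrary solution. The norm
$$K_n(X)=\inf_{X=Y+Z}\big(\|Y\|_q+n\|Z\|_2\big)$$
is equivalent to the $L^2$ norm. Each attention kernel acts linearly with norm at most $\sqrt\kappa$ on both $L^2$ and $L^q$. Also $\phi_t(X)=\phi_t(Y)+(\phi_t(X)-\phi_t(Y))$. Hence $K_n(F_t(X))\le\sqrt\kappa\,bK_n(X)$, and Grönwall's inequality gives $K_n(X_t)\le\bar M_q$. Letting $n\to\infty$ and using Fatou's lemma, we obtain $\|X_t\|_q\le\bar M_q$.

The $L^2$ distance between two solutions therefore obeys $e(t)\le e(0)+b\int_0^t\Theta(e(s))\,ds$. It follows that $e(t)\le\Psi(\epsilon)$ for every $\epsilon>e(0)$, which proves uniqueness.

If $X_0$ is finitely valued, (2.1) is a finite-dimensional differential equation. Its right side has linear growth. It is continuous because the kernels are unique maximizers over a fixed compact set. Hence a solution exists, and by uniqueness the Euler polygons converge to it.

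For general $X_0$, choose finitely valued $X_0^j\to X_0$ in $L^2$ with $\|X_0^j\|\le\|X_0\|$ pointwise. The corresponding solutions are Cauchy in $C([0,1];L^2)$. Their limit solves (2.1) by Proposition 3.1. The estimate of Step 2 is uniform in $L$, so it transfers convergence of the Euler scheme from $X_0^j$ to $X_0$. ∎

### A.3 Proof of Theorem 3.4(a)

Rescale so that $\sigma=1$, which replaces $a$ by $a\sigma^2$. Choosing $q=5+\lceil\log_+(1/\epsilon)\rceil$ gives
$$\Theta(\epsilon)\le C\chi\,\epsilon\,\big(1+\log_+(1/\epsilon)\big).$$
While $y\le1$, the function $u=1+\log(1/y)$ satisfies $\dot u\ge-C\chi u$. Hence
$$\min(1,\Psi(\epsilon))\le e\,\epsilon^{\gamma_0},\qquad\gamma_0=e^{-Cb\chi}.$$
All errors are at most $2\bar M_2$, so (A.3) gives the first bound.

For the second we may assume $N>\tau$. We have $\operatorname{tail}(R)\le Ce^{-cR^2}$. Taking $R^2=\log(N/\tau)/(32\chi)$ gives $\vartheta_N\le C\chi(\tau/N)^{c/\chi}$. Now use (A.4), noting that $(C\chi)^{\gamma_0}$ is bounded and that $c\gamma_0/\chi\ge e^{-C'\chi}$. ∎

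### A.4 The Cascade Construction

We work in $\mathbb R^8$; further coordinates can be set to zero. We use a large constant $D\ge4$ and then a sufficiently small constant $\varepsilon>0$. Both depend only on $\kappa$.

**The weights.** Write $x=(u,v,z,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^3\times\mathbb R^3$. Index the standard basis $(e_n)$ of $\mathbb R^3$ modulo 3, and set $Be_n=e_n-e_{n-1}$. With $t_*=\min(\varepsilon,b/2)$, define
$$\langle x,Ax'\rangle=a\big(uv'+\langle z,\xi'\rangle\big),\qquad Vx'=t_*\,(0,0,B\xi',0).$$
Then $\|A\|=a$ and $\|V\|\le b$. Only the coordinate $z$ moves. We regard each layer of $\mathsf T_L$ as a time step $h=t_*/L$.

**The law.** Put $R_n=D^n$ and $\lambda_n=aR_n^2$. Take masses $(m_n)_{n\ge n_0}$, where $n_0\ge1$, and write $\varrho_n=m_{n+1}/m_n$ and $I_n=\log(1/\varrho_n)$. Assume that, for all $n\ge n_0$,
$$m_{n_0}\le\varepsilon,\qquad\varrho_{n+1}\le\varrho_n\le\varepsilon,\qquad m_{n+1}\ge e^{-\varepsilon\lambda_n}. \tag{A.5}$$
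In particular, $\lambda_n\ge1/\varepsilon$. Level $n$ of $\mu$ consists of:

- two *spin atoms* $(R_n,R_n,0,\pm R_ne_n)$, each of mass $m_n/2$;
- one *filler atom* $(0,2R_n,0,0)$, of mass $m_n/(2\kappa)$.

The remaining mass is at the origin. When $z=0$, reflecting $\xi'$ in the keys preserves both the scores and $\mathcal K$. By uniqueness, the kernel is even in $\xi'$. Hence every layer fixes $\mu$-almost every token.

**Perturbations.** For a measure $\nu$ on the same atoms, write the spin masses at level $n$ as $\hat m_n(1\pm\eta_n)/2$. Call $\nu$ *$k$-admissible* if it has no mass at levels above $k+1$, each atom of level at most $k+1$ has mass within 1% of its $\mu$-mass, and
$$|\eta_k|\ge\varrho_k^{0.95},\qquad|\eta_n|\le\varrho_k^{0.8}(m_k/m_n)^{0.45}\quad(n_0\le n\le k). \tag{A.6}$$

Call the tokens with $u=R_n$ *group $n$*, and those with $u=0$ the *bulk*. Tokens in one group have the same scores as queries, so they keep a common $z$-coordinate $z_n$. The same is true of the bulk. Define
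$$w_n=aR_n\langle z_n-z_{n-1},e_n\rangle .$$

**Lemma A.1.** *There is $C_1=C_1(\kappa)$ with the following property. Put $t_n=C_1\sum_{j=n}^kI_j/\lambda_j$. Suppose that $\nu$ is $k$-admissible, $L\ge\lambda_k$, $n_0+2\le n\le k$, and $t_n\le t_*$. Then $\operatorname{sign}(\eta_k)\,w_n\ge1$ at the output of $\mathsf T_L$.*

*Proof.* The reflection $(z,\xi)\mapsto(-z,-\xi)$ commutes with the layers, so assume $\eta_k>0$. At a given layer, integrating the kernel over a set of queries and a set of keys gives the mass *sent* from the former to the latter. Let $\Pi(i,j)$ be the mass sent by group $i$ to the spin atoms of level $j$. Let $\Sigma(i,j)$ be the same mass counted with the sign of the spin. Then
$$z_i^+-z_i=\frac h{\hat m_i}\sum_j\Sigma(i,j)R_j(e_j-e_{j-1}), \tag{A.7}$$
where $+$ denotes the next layer.

**Step 1: ordering of the scores.** The cap gives $\Pi(i,j)\le\kappa\hat m_j$. By (A.5), group $i$ therefore moves with speed at most $4R_i$, and the bulk with speed at most $4R_{n_0}$. Taking $\varepsilon\le1/128$, we have $\|z_i\|\le R_i/32$ throughout, and $\|z\|\le R_{n_0}/32$ in the bulk.

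Distinct values of $u$, and distinct values of $v$, differ by at least a factor of two. Also $\|\xi\|\le v$ for every token. Take queries $x,\bar x$ with $u<\bar u$, and keys $x',\bar x'$ with $v'<\bar v'$. Then
$$\langle\bar x-x,A(\bar x'-x')\rangle\ge a\bar u\bar v'\big(\tfrac14-\tfrac18\big).$$
By Lemma B.2,
$$p(\bar x,x')\,p(x,\bar x')\le e^{-a\bar u\bar v'/8}\,p(\bar x,\bar x')\,p(x,x'). \tag{A.8}$$

**Step 2: the attention pattern.** Every key above level $n_0$ has load $\kappa$. Indeed, suppose such a key $x'$ had smaller load. Then $g(x')=0$ in Lemma B.2. For $x$ in group $n_0$ and any key $x''$ with $v''\le2R_{n_0}$, the score of $x'$ exceeds that of $x''$ by at least $\lambda_{n_0}$. Thus $p(x,x'')\le e^{-\lambda_{n_0}}p(x,x')$, and group $n_0$ sends at most $\kappa e^{-\lambda_{n_0}}$ to such keys. The other keys can absorb at most $2\kappa m_{n_0+1}$. By (A.5), the total is less than $\hat m_{n_0}$, a contradiction.

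Let $Q_i$ be the mass of the groups $i,i+1,\dots$. Let $P(v)$ be the mass received by keys whose second coordinate is at least $v$. For $n_0<n\le k+1$, the full loads give
$$Q_{n+1}\le P(2R_n)\le0.55m_n,\quad0.99m_n\le Q_n\le1.03m_n,\quad1.48m_n\le P(R_n)\le Q_{n-1}. \tag{A.9}$$

Let $G(i,v)$ be the mass sent from the queries counted in $Q_i$ to the keys counted in $P(v)$. Integrating (A.8) gives $(Q_i-G)(P(v)-G)\le e^{-aR_iv/8}$. Therefore
$$0\le\min(Q_i,P(v))-G(i,v)\le e^{-aR_iv/16}. \tag{A.10}$$
By inclusion–exclusion,
$$\Pi(i,n)=G(i,R_n)-G(i+1,R_n)-G(i,2R_n)+G(i+1,2R_n).$$
For $i\in\{n-1,n\}$, this is within $2e^{-\lambda_{n-1}/16}$ of the length of $[Q_{i+1},Q_i]\cap[P(2R_n),P(R_n)]$. Hence (A.5) and (A.9) imply
$$\Pi(n,n)\ge m_n/4,\qquad\Pi(n-1,n)\ge m_n/4. \tag{A.11}$$

Next apply (A.10) at $(n,R_n)$ and at $(n-1,R_n)$. Queries with $u\ge R_n$ send at most $e^{-\lambda_n/16}$ to keys with $v<R_n$. Queries with $u<R_{n-1}$ send at most $e^{-\lambda_{n-1}/16}$ to keys with $v\ge R_n$. Consequently, for $n>n_0$,
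$$\sum_{i\notin\{n-1,n\}}\Pi(i,n)\le2e^{-\lambda_{n-1}/16},\qquad\sum_{j\notin\{n,n+1\}}R_j\Pi(n,j)\le2R_ne^{-\lambda_n/16}, \tag{A.12}$$
where the first sum includes the bulk.

**Step 3: an inequality for $w_n$.** Fix $n>n_0$, and put $s_i=\Sigma(i,n)/\Pi(i,n)$. The product form in Lemma B.2 gives
$$\operatorname{artanh}s_n-\operatorname{artanh}s_{n-1}=w_n.$$
Let $\bar\eta_n$ be the average of $s_n$ and $s_{n-1}$ with weights $\Pi(n,n)$ and $\Pi(n-1,n)$. Both spin atoms have full load, so $\sum_i\Sigma(i,n)=\eta_n\sum_i\Pi(i,n)$. By (A.11) and (A.12),
$$|\bar\eta_n-\eta_n|\le8e^{-\lambda_{n-1}/16}/m_n .$$
In particular, $|\bar\eta_n|\le1/2$. Since $\bar\eta_n$ lies between $s_{n-1}$ and $s_n$, the difference $s_n-s_{n-1}$ is comparable to $\min(|w_n|,1)$ in modulus, with absolute constants. It has the sign of $w_n$.

Write
$$\Sigma(n,n)=\Pi(n,n)\bar\eta_n+F_n,\qquad\Sigma(n-1,n)=\Pi(n-1,n)\bar\eta_n-F_n,$$
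where
$$F_n=\frac{\Pi(n,n)\,\Pi(n-1,n)}{\Pi(n,n)+\Pi(n-1,n)}\,(s_n-s_{n-1}).$$
The fraction lies in $[m_n/8,2m_n]$.

Now let $n_0+2\le n\le k$. Since $e_{n-1}-e_{n-2}$ is orthogonal to $e_n$, equations (A.7) and (A.12) give
$$\frac{w_n^+-w_n}{h\lambda_n}=\frac{\Sigma(n,n)}{\hat m_n}-\frac{\Sigma(n-1,n)}{\hat m_{n-1}}-D\,\frac{\Sigma(n,n+1)}{\hat m_n}+O\Big(\frac{e^{-\lambda_{n-1}/16}}{m_n}\Big).$$
On the right, $F_n$ and $F_{n+1}$ have positive coefficients. The coefficient of $\bar\eta_n$ lies in $[1/5,1]$, and that of $\bar\eta_{n+1}$ is at most $2\kappa D\varrho_n$ in modulus. We conclude that
$$\frac{w_n^+-w_n}{h\lambda_n}\ge\theta(w_n)+\underbrace{\theta(\eta_n)+D\varrho_n\big(\theta(w_{n+1})-C_0|\eta_{n+1}|\big)-E_n}_{\text{forcing}}, \tag{A.13}$$
where
$$\theta(w)=\begin{cases}c_0\min(w,1),&w\ge0,\\-C_0\min(|w|,1),&w<0,\end{cases}\qquad E_n=\frac{C_0D\,e^{-\lambda_{n-1}/16}}{m_n}.$$
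The constants $c_0\le1/4$ and $C_0\ge1$ depend on $\kappa$ but not on $D$. Fix $C_1=6/c_0$. Then fix $D$ so that $c_0D\ge2$ and $D^2\ge10(C_0+1)C_1$.

**Step 4: the cascade.** Note that $h\lambda_n\le\varepsilon$ for $n\le k$. We use the following observation.

*Suppose that $w_n\ge-\varrho_n/(2C_0)$ at the first layer at or after time $t_{n+1}$, and that the forcing is at least $\varrho_n$ from then on. Then $w_n$ increases from that layer on, and $w_n\ge1$ from time $t_n$ on.*

Indeed, the right side of (A.13) is then positive and at least $c_0\min(w_n,1)+\varrho_n/2$. The quantity $w_n+\varrho_n/(2c_0)$ starts above $\varrho_n$. Until $w_n$ reaches one, each layer multiplies it by at least $e^{c_0h\lambda_n/2}$. Including rounding to layers, this takes time at most
$$\frac{2\log(2/\varrho_n)}{c_0\lambda_n}+2h\le\frac{C_1I_n}{\lambda_n}.$$

Put $\beta_n=\varrho_ne^{-\lambda_nt_{n+1}}$, with $t_{k+1}=0$. We prove by downward induction that $w_n\ge-\beta_n$ at all times, and that $w_n\ge1$ from time $t_n$ on.

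Let $\Xi_n=e^{(C_0+1)\lambda_nt_{n+1}}$. Since $t_{n+1}\le\varepsilon$, condition (A.5) gives
$$E_n\Xi_n\le C_0D\exp\Big(-\frac{\lambda_n}{16D^2}+(C_0+2)\varepsilon\lambda_n\Big)\le e^{-2\varepsilon\lambda_n}\le\varrho_n^2.$$
For $n=k$, the forcing is always at least $c_0\varrho_k^{0.95}-2C_0D\varrho_k-\varrho_k^2\ge\varrho_k$, so the observation applies.

For $n<k$, the induction hypothesis shows that the forcing is always at least $-\delta_n$, where
$$\delta_n=C_0|\eta_n|+C_0D\varrho_n(\beta_{n+1}+|\eta_{n+1}|)+E_n.$$
Our choice of $D$ gives two bounds:
$$\log\Xi_n\le0.1\sum_{j=n+1}^kI_j,\qquad\log\Xi_n\le\lambda_{n+1}t_{n+2}+0.1I_{n+1}.$$
Together with (A.6) and the monotonicity of $I_j$, they yield
$$|\eta_n|\,\Xi_n\le\varrho_n^{1.1},\qquad|\eta_{n+1}|\,\Xi_n\le\varrho_n^{0.7},\qquad\beta_{n+1}\Xi_n\le\varrho_n^{0.9}.$$
Thus $\delta_n\Xi_n\le\varrho_n/4$ for small $\varepsilon$.

The map $w\mapsto w+h\lambda_n\theta(w)$ is increasing. We may therefore compare $w_n$ with the recursion $y^+=(1+C_0h\lambda_n)y-h\lambda_n\delta_n$ started at zero. Up to the first layer at or after time $t_{n+1}$, this gives
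$$w_n\ge-\frac{2\delta_n}{C_0}\,e^{C_0\lambda_nt_{n+1}}\ge-\frac{\beta_n}{2C_0}.$$
From then on $w_{n+1}\ge1$, so the forcing is at least $c_0D\varrho_n-\delta_n\ge\varrho_n$. The observation completes the induction. ∎

In the setting of Lemma A.1, group $n$ or group $n-1$ has moved by at least $1/(2aR_n)$. Since $z=0$ under $\mu$,
$$\min\Big(\|\mathsf T_L(\nu,\cdot)-\mathrm{id}\|_{L^2(\nu)},\ \mathsf W_2(\mathsf T_L\nu,\mu)\Big)\ge\frac{\sqrt{m_n}}{3aR_n}. \tag{A.14}$$

**Lemma A.2.** *Assume that $\varrho_k\to0$.*

*(a) For large $k$, there is a $k$-admissible $\mu^k$ with $\mathsf W_2(\mu^k,\mu)\le CR_k\sqrt{m_k}$ and no larger moments than $\mu$.*

*(b) Let $N=N_k=\lceil m_k^{-1}\varrho_k^{-1.8}\rceil$. The iid empirical measure $\mu_N$ is $k$-admissible with probability tending to one. Each sign of $\eta_k$ has probability tending to $1/2$.*

*Proof.* For (a), move the levels above $k+1$ to the origin, and set $\eta_k=\varrho_k^{0.9}$. The squared transport cost is at most $C\sum_{n\ge k}m_nR_n^2\le Cm_kR_k^2$.

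For (b), a token above level $k+1$ occurs with probability $O(Nm_{k+2})=O(\varrho_k^{0.2})$. By Chebyshev's inequality, an atom at level $n\le k+1$ has relative mass error at most $(Nm_n)^{-0.45}$, except with probability $O((Nm_n)^{-0.1})$. These probabilities sum to $O(\varrho_k^{0.08})$. Outside these events, the mass conditions hold for large $k$, and $|\eta_n|\le2(Nm_n)^{-0.45}$. This implies the upper bounds in (A.6).

Finally, $\sqrt{Nm_k}\,\eta_k$ converges in law to a standard Gaussian, while $\sqrt{Nm_k}\,\varrho_k^{0.95}\to0$. This gives the lower bound in (A.6) and the statement about signs. ∎

### A.5 Proofs of Theorems 3.5 and 3.4(b)

Define $\psi(R)=\sup_{q\ge2}q\log_+(R/M_q)$, so that $R^qe^{-\psi(R)}\le M_q^q$ for every $q$. Level $n$ has mass at most $3m_n/2$ and lies in the ball of radius $2R_n$. Therefore
$$m_n\le\varepsilon^ne^{-\psi(2R_n)}\ \text{ for all }n\ge n_0\quad\Longrightarrow\quad\mu\in\mathcal C_M. \tag{A.15}$$

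*Proof of Theorem 3.5.* Since $M$ is nondecreasing, $\psi(R)\le2\sum_{q\ge2}\log_+(R/M_q)$. Also
$$\sum_nR_n^{-2}\log_+(2R_{n+1}/M_q)\le CM_q^{-2}.$$
Choose $\varrho_n=\varepsilon e^{-\psi(2R_{n+1})}$ and $m_n=\varrho_0\cdots\varrho_{n-1}$. Then $\varrho_n$ decreases to zero, (A.15) applies, and
$$\sum_nI_n/\lambda_n<\infty .$$
By Kronecker's lemma, $\log(1/m_{n+1})=\sum_{j\le n}I_j=o(\lambda_n)$. We can thus choose $n_0$ so large that (A.5) holds and $C_1\sum_{j\ge n_0}I_j/\lambda_j\le t_*$.

Lemma A.1 now applies with the fixed level $n=n_0+2$, for every large $k$ and every $L\ge L_k=\lceil\lambda_k\rceil$. Part (a) was shown in Section A.4. Part (c) and the bound on $\mathcal E_N$ follow from (A.14) and Lemma A.2, after discarding finitely many $k$.

With probability $1/2-o(1)$, two independent samples are admissible and have opposite signs of $\eta_k$. Their final values of $w_n$ then differ by at least two. Hence their values of $z_i$ differ by at least $1/(aR_n)$, for $i=n$ or $i=n-1$. Any coupling of the outputs must move each token of group $i$ by that much, or else change its coordinate $u$ by at least one. This proves (b).

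For (d), realize $X_0\sim\mu$ and $X_0^k\sim\mu^k$ on $[0,1]$, so that they agree on the labels of the origin and of the levels below $k$. Let $X_t^k$, for $t\in[0,1]$, interpolate the layers of $\mathsf T_{L_k}$ linearly. The path of each fixed group, and that of the bulk, is Lipschitz uniformly in $k$. A diagonal subsequence therefore converges uniformly in $t$ for almost every label.

Moreover, $\sup_t\|X_t^k\|\le2\|X_0^k\|+R_{n_0}$, which is bounded in $L^8$. The convergence thus holds in $C([0,1];L^2)$. Proposition 3.1 with $q=8$ shows that the limit solves (2.1) from $X_0$. It has $|w_n|\ge1$ at time one. The constant curve $X_0$ is a second solution, with a different final law.

If $M_q=q^{1/\zeta}$, then $\log N_k\ge\psi(2R_k)\ge cR_k^\zeta$ for large $k$. This gives the depth bound stated in Section 3.4. ∎

*Proof of Theorem 3.4(b).* Rescale so that $\sigma=1$. Then $\psi(2R)\le R^2$. Take $n_0=1$, $\varrho_n=\varepsilon e^{-R_{n+1}^2}$, and $m_n=\varrho_0\cdots\varrho_{n-1}$. By (A.15), $\mu\in\mathrm{SG}_1$. Also
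$$R_n^2\le\log(1/m_n)\le CR_n^2,\qquad I_n/\lambda_n\le C/a.$$
For large $a$, condition (A.5) holds. Lemma A.1 then applies with $n=k-J$ for all large $k$, where $J\ge ca$ is independent of $k$.

The lower bound (A.14) is at least $a^{-1}\exp(-CD^{-2J}R_k^2)$. On the other hand, $\mathsf W_2(\mu^k,\mu)\le e^{-cR_k^2}$ and $N_k\ge e^{R_k^2}$ for large $k$. Letting $k\to\infty$, any valid exponent in either bound of part (a) is at most $CD^{-2J}$. This is at most $e^{-c\chi}$ when $a$ is large. ∎

## B Auxiliary Lemmas

### B.1 Properties of Capped Attention

**Lemma B.1.** *The maximizer $p_X$ exists and is unique, and*
$$J_X(p_X)-J_X(p)\ge\tfrac12\Delta(p_X,p)\quad\text{for all }p\in\mathcal K. \tag{B.1}$$
*Moreover, $p_X(\omega,\omega')=p^\mu(X(\omega),X(\omega'))$, where $p^\mu$ is the maximizer for the identity map on $(\mathbb R^d,\mu)$.*

*Proof.* We have $|\iint S_Xp|\le\sqrt\kappa\,\|A\|\,\|X\|_2^2$ on $\mathcal K$. The entropy term is nonnegative and $1\in\mathcal K$, so the supremum is finite. The inequality $(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2$ gives
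$$J_X\big(\tfrac{p+p'}2\big)\ge\tfrac12J_X(p)+\tfrac12J_X(p')+\tfrac14\Delta(p,p').$$
Since $\|p-p'\|_1^2\le2\Delta(p,p')$, a maximizing sequence converges in $L^1$ to an element of $\mathcal K$.

The entropy is lower semicontinuous by Fatou's lemma. The score term is continuous on $\mathcal K$, because truncating $X$ at radius $R$ changes it by at most $2\sqrt\kappa\,\|A\|\,\|X\|_2\|X\mathbf 1_{\|X\|>R}\|_2$. Hence the limit is a maximizer. The midpoint inequality then gives (B.1) and uniqueness.

Finally, conditioning a kernel on $(X(\omega),X(\omega'))$ preserves feasibility and the score term. By Jensen's inequality, it does not increase the entropy. This proves the last assertion. ∎

**Lemma B.2.** *Suppose that $\Omega$ is finite, with positive weights, and that $|S_X|\le s$. Then*
$$p_X(\omega,\omega')=e^{S_X(\omega,\omega')-f(\omega)-g(\omega')},$$
*where $0\le g\le2s$, $-3s\le f\le s$, and $g=0$ wherever $r<\kappa$.*

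*Proof.* The maximizer is strictly positive, since $1\in\mathcal K$ and $t\log t$ has slope $-\infty$ at zero. The constraints are affine. The Karush–Kuhn–Tucker conditions therefore give the product form, with $g\ge0$ and $g(r-\kappa)=0$.

If $\min g>0$, then $r\equiv\kappa$, and we transfer $\min g$ to $f$. So we may assume that $g$ vanishes somewhere. The function $re^g=\int e^{S_X-f}\,\mathbb P(d\omega)$ varies by a factor of at most $e^{2s}$. Comparing a point where $g>0$ with one where $g=0$ gives $g\le2s$. The bounds on $f=\log\int e^{S_X-g}\,\mathbb P(d\omega')$ follow. ∎

### B.2 A Dimension-Free Sampling Bound

**Lemma B.3.** *Use the notation of Step 3 in Section A.2. If $Y$ is finitely valued and $\|Y\|\le R$, then*
$$\|\hat{\mathcal A}(Y)-\mathcal A(Y)\|_{2,N}\le11Re^{3aR^2}(\tau/N)^{1/4}.$$

*Proof.* Put $s=aR^2$. Let $(p,f,g,r)$ and $(\hat p,\hat f,\hat g,\hat r)$ be the population and empirical quantities given by Lemmas B.1 and B.2.

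The feature map $\varphi(y)=(y^{\otimes j}/\sqrt{j!})_{j\ge0}$ satisfies $\langle\varphi(y),\varphi(y')\rangle=e^{\langle y,y'\rangle}$. Hence $p(x,x')=\langle G_1(x),G_2(x')\rangle$, where
$$G_1=e^{-f}\varphi(\sqrt a\,Y),\qquad G_2=e^{-g}\varphi(AY/\sqrt a).$$
We have $\|G_1\|\le e^{7s/2}$ and $\|G_2\|\le e^{s/2}$. Condition (2.2) extends to Hilbert-valued functions by summing over coordinates. Apply it to $G_1$, $G_2$, and $G_2\otimes Y/R$.

Write $\tilde p_{ij}=p(x_i,x_j)$. We obtain a random $\delta\ge0$ with $\mathbb E\delta\le3e^{4s}\sqrt{\tau/N}$ such that, for all $i$ and $j$,
$$\Big|\frac1N\sum_l\tilde p_{il}-1\Big|\le\delta,\qquad\Big|\frac1N\sum_l\tilde p_{lj}-r(x_j)\Big|\le\delta,\qquad\Big\|\frac1N\sum_l\tilde p_{il}Y(x_l)-\mathcal A(Y)(x_i)\Big\|\le R\delta .$$

Next, $\log(\hat p_{ij}/\tilde p_{ij})=(f-\hat f)(x_i)+(g-\hat g)(x_j)$. Complementary slackness gives $(g-\hat g)(\hat r-r)\le0$. Using $|f-\hat f|\le4s$ and $|g-\hat g|\le2s$, we find
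$$\Delta(\hat p,\tilde p)\le\frac1{N^2}\sum_{i,j}(\hat p_{ij}-\tilde p_{ij})\log\frac{\hat p_{ij}}{\tilde p_{ij}}\le6s\delta .$$

By Cauchy–Schwarz in each row, the squared output error, averaged over the tokens, is at most $2R^2\delta^2+12R^2s\delta(2+\delta)$. It is also at most $4R^2$, and hence at most $36R^2(1+s)\delta$. Its expectation is at most $108R^2e^{5s}\sqrt{\tau/N}$. Taking the square root proves the claim. ∎
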